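\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\supp}{supp}

\title{Causal Discovery by Tail Conditioning for Latent Hierarchical Causal Models with One Pure Child}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering a hierarchy of latent causes from noisy non-linear measurements requires assumptions on both the graph and the mechanisms. Prashant et al.\ identify layered graphs with two pure children per latent variable, given an oracle for the size of a smallest latent d-separator. We identify a strictly larger class of graphs: one pure child is enough, the graph need not be layered, and measured variables may have children. We show that the separator oracle cannot identify this class. In its place we use an independence test that conditions on extreme values, and we prove the test valid for monotone mechanisms with light-tailed noise and no ties at the extremes. Neither differentiability, invertibility nor a sufficient statistic is assumed. The result covers every tanh network with Gaussian pre-activation noise on such a graph, with no exceptional parameters. The proof gives a polynomial-time algorithm that recovers the exact graph on $n$ measured variables from $O(n^3)$ tests. For tanh networks of bounded depth and in-degree, with parameters in a fixed range, $O(\log n)$ samples suffice.
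\end{abstract}

\section{Introduction}
Measured variables often depend on latent causes that in turn depend on other latent causes. When the relations are linear, covariance ranks and higher moments reveal much of this hierarchy \citep{silva2006,huang2022,adams2021}. These tools do not carry over directly to non-linear relations. The problem is hardest when every measurement has its own noise, since no latent variable can then be computed from the data.

\citet{prashant2025} address this setting in two steps. Their Theorem~3 recovers the graph from an oracle $r(\mathbb S,\mathbb T)$, the least number of latent variables that d-separate two measured sets. It requires two pure children for each latent variable and a layered graph with all measured variables at the bottom. Their Theorem~1 obtains $r$ as a Jacobian rank. That step assumes rank faithfulness and a differentiable sufficient statistic whose dimension equals that of the latent set. They leave open whether the latter assumption is needed and whether measured variables may have children. Their identifiability proof searches over all subsets of variables and gives no sample bound.

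Their oracle limits how far the graph conditions can be relaxed. With one pure child, or without layers, different graphs can have the same function $r$ (Proposition~\ref{prop:sharp}). No better estimator of $r$ can resolve this. We use different information: an extreme value of a measured variable forces some of its latent ancestors to be nearly constant. Conditioning on one tail event can therefore stand in for conditioning on a latent variable.

This paper makes three contributions.
\begin{enumerate}
\item We prove exact identifiability with one pure child per latent variable, without layers, and with measured variables anywhere in the graph (Theorem~\ref{thm:main}). It holds for every model satisfying explicit conditions on the mechanisms. The dependences that the proof needs are derived, so no faithfulness assumption is placed on the tests.
\item We give an algorithm that uses $O(n^3)$ tests, each on at most $d+2$ measured variables, where $d$ bounds the in-degree. For layered graphs three variables per test suffice, whatever the in-degree. We also bound the sample complexity (Theorem~\ref{thm:sample}).
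\item We show that each of our structural conditions is needed, and that the result fails if ties at the extremes or linear Gaussian models are admitted (Proposition~\ref{prop:sharp}).
\end{enumerate}

Our graph conditions are strictly weaker than those of \citet{prashant2025}. Our conditions on the mechanisms are not comparable with theirs, because we require monotonicity and light tails. They hold with probability one in the synthetic experiments of that paper, including the LeakyReLU models that its theory does not cover.

\section{Related Work}
\paragraph{Linear Latent Models:}
Rank constraints identify measurement models and hierarchies under pure-child conditions \citep{silva2006,huang2022}, and \citet{dong2023} allow measured parents. \citet{adams2021} characterize identifiability under non-Gaussian noise. \citet{li2024} and \citet{li2025a} weaken the requirement of two pure children. \citet{li2025b} give a polynomial-time algorithm; the device of attaching noisy copies to measured variables comes from this line of work. All these results rely on linearity.

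\paragraph{Non-linear Latent Models:}
The closest results are those of \citet{prashant2025} and \citet{kong2023}. The latter assume two pure children and no directed path between siblings, and we adopt their second condition. They require the latent variables and the noise to be functions of the data. In return they also recover the values of the latent variables, which we do not. \citet{li2026} use cross-Hessian ranks when conditional log-density derivatives are affine in the latent variables, and recover pure measurement models up to Markov equivalence. \citet{kim2026} need one measured pure child per factor and logarithmically many samples. They assume that a threshold on pairwise dependence detects shared parents, and they recover the edges from factors to measurements but not those among the factors.

\paragraph{Identification from Tails:}
Isolating a latent component through extreme observations is an established idea in econometrics. \citet{dhault2015} identify continuous mixtures whose supports move with the latent variable, and \citet{jochmans2017} use tail dominance for two-component mixtures. Our tail condition is a common form of these two assumptions. Those papers take the latent structure as known, whereas we learn it. Extremes also reveal causal order among measured variables in heavy-tailed models \citep{gnecco2021,routh2026}. We work in the light-tailed regime.

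\section{Non-linear Latent Hierarchical Causal Models}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth,thick,
 lat/.style={circle,draw,fill=gray!30},obs/.style={circle,draw}]
\node[lat] (z1) at (0,0) {$z_1$};
\node[obs] (x1) at (-1.3,-1.1) {$x_1$};
\node[lat] (z2) at (1.3,-1.1) {$z_2$};
\node[lat] (z3) at (3.9,-1.1) {$z_3$};
\node[obs] (x2) at (0,-2.2) {$x_2$};
\node[obs] (x3) at (2.6,-2.2) {$x_3$};
\node[obs] (x4) at (5.2,-2.2) {$x_4$};
\path (z1) edge (x1) edge (z2) (z2) edge (x2) edge (x3) (z3) edge (x3) edge (x4);
\end{tikzpicture}
\caption{A graph satisfying Condition~\ref{cond:graph}. It is not layered, and $z_2$ and $z_3$ have one pure child each.}
\label{fig:example}
\end{figure}

Let $\G$ be a directed acyclic graph on latent variables $\Z$ and measured variables $\X$, with $n=|\X|$. Each variable satisfies
\begin{equation}\label{eq:sem}
v=f_v(\Pa(v),\varepsilon_v),
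\end{equation}
where $\Pa(v)$ is its set of parents and the noise terms are independent. We write $P$ for the joint law. The task is to recover $\G$, including the number of latent variables, up to a renaming of $\Z$.

\begin{definition}[Pure Children and Proxies]
An edge $p\to v$ is \emph{pure}, and $v$ is a \emph{pure child} of $p$, if $\Pa(v)=\{p\}$. A measured variable $x$ is a \emph{proxy} of $v$ if a directed path of pure edges, possibly of length zero, leads from $v$ to $x$. The set of \emph{near ancestors} of $x$ is
\[
N(x)=\bigcup\{\Pa(v): x\text{ is a proxy of }v\}.
\]
\end{definition}

\begin{condition}[Structure]\label{cond:graph}
(i) Every latent variable has a pure child and at least one other child. (ii) No directed path joins two siblings, that is, two distinct children of one variable.
\end{condition}

The children in (i) may be latent. Following pure children shows that every variable has a proxy.

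Call $\G$ \emph{layered} if its vertices split into layers, with $\X$ as layer $0$, so that every edge descends exactly one layer. Siblings then lie in the same layer, so (ii) holds. Condition~\ref{cond:graph} thus includes the graphs of \citet{prashant2025}, as well as those satisfying the structural conditions of \citet{kong2023}. Figure~\ref{fig:example} belongs to neither class. Appendix~\ref{app:discussion} examines the role of each part of the condition.

\textbf{Additional Notation:} $\An(A)$ consists of $A$ and all its ancestors, and $A$ is \emph{ancestral} if $\An(A)=A$. An \emph{antichain} is a set in which no vertex is a proper ancestor of another. The integer $d\ge1$ bounds the in-degree. A \emph{box} is a product of intervals.

\section{Identifiability Theory}
We first construct a test from the measured distribution and then show that its answers determine the graph.

\paragraph{Intuition:} Let $y=z+\varepsilon$ with both terms bounded. If $y$ is close to its largest value, then so is $z$. On this event the other pure children of $z$ are almost functions of their own noise, and so they are almost independent of the remaining measurements. Conversely, an event defined by non-descendants of $z$ leaves the noise of $z$ untouched. Since $z$ moves each child in a fixed direction, two of its children then stay dependent. The next definition isolates what this argument needs and extends it to Gaussian noise.

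\begin{definition}[Tail Score]\label{def:score}
Let the law of a real variable $y$ depend on a point $w$ of a compact set. A continuous function $u(w)$ is a \emph{tail score} of $y$ given $w$ if the following holds. For all $c<c'$ and $\eta\in(0,1)$ there is $t_0$ such that, whenever $u(w)\le c$ and $u(w')\ge c'$,
\[
P(y>t_0\mid w')>0
\quad\text{and}\quad
P(y>t\mid w)\le\eta\,P(y>t\mid w')\ \text{ for all }t\ge t_0 .
\]
\end{definition}

\begin{condition}[Monotonicity and Light Tails]\label{cond:mono}
Each $f_v$ takes values in a compact interval $I_v$ and is defined for all parent values $w\in\prod_{p\in\Pa(v)}I_p$. Each edge has an unknown direction of effect, increasing or decreasing, and the following hold.
\begin{enumerate}
\item[(i)] For each $\varepsilon$, the map $f_v(\cdot,\varepsilon)$ is continuous, and it is weakly monotone in each parent in the direction of that edge.
\item[(ii)] For each $w$, the variable $f_v(w,\varepsilon_v)$ is not almost surely constant.
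\item[(iii)] For $s=\pm1$, the variable $sv$ has a tail score $u_v^s$ given its parents, and $s\,u_v^s$ is strictly monotone in each parent in the direction of that edge.
\end{enumerate}
\end{condition}

\begin{condition}[No Ties]\label{cond:ties}
If $v$ has at least two parents, then $u_v^+$ or $u_v^-$ has a unique maximizer on the support of $\Pa(v)$.
\end{condition}

Both conditions can be checked in familiar model classes.

\begin{proposition}\label{prop:examples}
Condition~\ref{cond:mono} holds if each parentless variable is bounded and non-constant and every other variable is of one of the following types.
\begin{enumerate}
\item[(a)] The noise has compact support $E$ in a Euclidean space. The function $f_v$ is jointly continuous, strictly monotone in each parent in a fixed direction, and non-constant on $E$ for each $w$.
\item[(b)] $v=\varphi(g(\Pa(v))+\varepsilon_v)$. Here $\varphi$ is bounded, continuous and strictly increasing, and $g$ is continuous and strictly monotone in each parent in a fixed direction. The noise has support $\mathbb R$ and satisfies $P(s\varepsilon_v>t+\delta)/P(s\varepsilon_v>t)\to0$ as $t\to\infty$, for all $\delta>0$ and $s=\pm1$.
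\end{enumerate}
Condition~\ref{cond:ties} always holds if all variables with parents are of type (b). It also holds at $v$ for Lebesgue-almost every $\beta$ if $u_v^+(w)$ is a strictly increasing function of $\beta^\top w$.
\end{proposition}

Type (a) allows non-additive and discrete noise. It contains the tanh and LeakyReLU models with bounded noise simulated by \citet{prashant2025}. Type (b) contains $\tanh(\beta^\top\Pa(v)+b+\sigma\varepsilon_v)$ with Gaussian noise and non-zero weights of any signs. An unbounded measured leaf $g(\Pa(v))+\varepsilon_v$ becomes type (b) once we take its arctangent.

\paragraph{Measured variables with children:} Give each measured variable $x$ two artificial children $x+\xi$ and $x+\xi'$ with fresh uniform noise, and then treat $x$ as latent. This preserves Conditions~\ref{cond:graph}--\ref{cond:ties}. The joint law of any $k$ copies is determined by that of at most $k$ original variables. The original graph is recovered by naming the parent of each pair of copies and deleting the pair. Except in Theorem~\ref{thm:main}, we therefore assume from now on that \emph{measured variables have no children}.

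\medskip
A \emph{query} is a triple $(x,e,\U)$ of distinct measured variables $x,e$ and a set $\U\subseteq\X\setminus\{x,e\}$. For a law $Q$, define
\begin{align}
D(Q)&=\iint\big|Q(x>s,\,e>t)-Q(x>s)\,Q(e>t)\big|\,ds\,dt,\\
\Delta(x,e\mid\U)&=\inf_R D\big(P(\,\cdot\mid\U\in R)\big).
\end{align}
The infimum is over boxes $R$ of positive probability, and there is no conditioning if $\U=\emptyset$.

\begin{definition}[Open and Blocked Queries]\label{def:query}
A query is \emph{open} if $N(x)\cap N(e)\not\subseteq\An(\U)$. It is \emph{blocked} if $x$ is a proxy of a vertex $v\notin\An(\U\cup\{e\})$ for which one of the following holds:
\begin{enumerate}
\item[(a)] $\Pa(v)=\{p\}$, $\U=\{y\}$ and $p\in N(y)$;
\item[(b)] $\U$ consists of one proxy of each parent of $v$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:test}
Under Conditions~\ref{cond:graph}(ii), \ref{cond:mono} and \ref{cond:ties}, $\Delta(x,e\mid\U)>0$ for every open query and $\Delta(x,e\mid\U)=0$ for every blocked query.
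\end{theorem}

Many queries are neither open nor blocked. Effects along different paths may cancel in those queries, and we assume nothing about them. Call an oracle \emph{valid} for $\G$ if it answers ``dependent'' on open queries and ``independent'' on blocked ones. We write $x\perp e\mid\U$ for the answer ``independent''. By Theorem~\ref{thm:test}, checking whether $\Delta=0$ is a valid oracle.

The algorithm removes measured variables and recurses. To \emph{suppress} a latent variable $p$ whose only child $v$ is pure means to delete $p$ and give its parents to $v$.

\begin{theorem}\label{thm:reduce}
Let $\G$ satisfy Condition~\ref{cond:graph} and let $C\subseteq\X$. Suppose that the parents of the members of $C$ form an antichain, and that each of them has a pure child outside $C$. Form $\G/C$ by deleting $C$ and suppressing every latent variable left with one child. Then $\G/C$ satisfies Condition~\ref{cond:graph} and has in-degree at most $d$. Every valid oracle for $\G$ is valid for $\G/C$.
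\end{theorem}

Three lemmas say what to remove and how to put it back. Each assumes Condition~\ref{cond:graph} and a valid oracle. For distinct measured $a$ and $y$, write $a\preceq y$ if $a\perp e\mid\{y\}$ for all $e\in\X\setminus\{a,y\}$. Regard $\preceq$ as a directed graph on $\X$, and let $B$ be a strongly connected component with no outgoing arc.

\begin{lemma}\label{lem:order}
(i) If $a\preceq y$, then $\Pa(a)\subseteq\An(y)$. (ii) If $a\ne y$, $\Pa(a)=\{p\}$ and $p\in N(y)$, then $a\preceq y$. (iii) If $B=\{c\}$, then $c$ is not a pure child. (iv) If $|B|\ge2$, the members of $B$ have the same parents. If they have a single parent, then $B$ is its set of children.
\end{lemma}

\begin{lemma}\label{lem:group}
Let $a,b\in B$ be distinct and let $\HH=\G/(B\setminus\{a\})$. Let $\U$ consist of one proxy in $\HH$ of each member of $\Pa_\HH(a)$. If $|\Pa_\HH(a)|\neq1$ and $a\perp b\mid\U$, then $\G$ is obtained from $\HH$ by adding the other members of $B$, each with parents $\Pa_\HH(a)$. Otherwise $\G$ is obtained by replacing $a$ with a latent variable whose children are the members of $B$.
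\end{lemma}

\begin{lemma}\label{lem:single}
Let $B=\{c\}$ and $\HH=\G/\{c\}$. Form $\HH^\circ$ by inserting above each vertex $v$ a new vertex $v^\circ$, which takes over the parents of $v$ and has $v$ as its only child. Mark vertices by the following rules, taking all parents, children and proxies in $\HH$.
\begin{enumerate}
\item For each latent $v$, choose a proxy $x$ of a pure child of $v$ and a proxy $e$ of another child. Mark $v$ if $x\perp e\mid\{c\}$.
\item For each $v$, choose a proxy $x$ of $v$. If $v$ has exactly one parent, let $\U$ consist of a proxy of one sibling of $v$. Otherwise let $\U$ consist of one proxy of each parent. Mark $v^\circ$ if $x\not\perp c\mid\U$.
\end{enumerate}
Attach $c$ as a child of every marked vertex that has no marked proper descendant. Suppress each $v^\circ$ that is not a parent of $c$. The result is $\G$.
\end{lemma}

\textbf{Discussion:} In Figure~\ref{fig:example}, Lemma~\ref{lem:order} gives $x_1\preceq x_2\preceq x_3$ and $x_4\preceq x_3$, and no arc leaves $x_3$. So $B=\{x_3\}$. Removing $x_3$ suppresses $z_2$ and $z_3$, which leaves $x_1\leftarrow z_1\to x_2$ and the isolated vertex $x_4$. In Lemma~\ref{lem:single} the lowest marked vertices are $x_2^\circ$ and $x_4^\circ$, and these restore $z_2$ and $z_3$. It does not matter whether $z_1$ is marked.

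These steps combine into our main result.

\begin{theorem}\label{thm:main}
Consider models of the form \eqref{eq:sem} that satisfy Conditions~\ref{cond:graph}--\ref{cond:ties} and have in-degree at most $d$. Measured variables may have children.
\begin{enumerate}
\item[(a)] If two such models give the same law to every set of at most $d+2$ measured variables, then their graphs are equal up to a renaming of the latent variables.
\item[(b)] Given any valid oracle, the graph is computed in time polynomial in $n$ from $O(n^3)$ queries with $|\U|\le d$. This part uses only Condition~\ref{cond:graph}, and $d$ need not be known.
\item[(c)] Within the class of layered graphs, (a) holds for sets of at most three variables and (b) holds with $|\U|\le1$, for every $d$.
\end{enumerate}
\end{theorem}

The algorithm finds $B$ by Lemma~\ref{lem:order} and recurses on the smaller graph given by Theorem~\ref{thm:reduce}. It then undoes the reduction by Lemma~\ref{lem:group} or Lemma~\ref{lem:single}. All proofs are in Appendix~\ref{app:proofs}.

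\section{Finite-Sample Causal Discovery Approach}
Since the algorithm accepts any valid oracle, only the open and blocked queries have to be estimated correctly.

\subsection{Estimating the Oracle}
Rescale the measured variables to $[0,1]$. Put $k=d$, or $k=1$ if the graph is known to be layered. Call $\gamma,\eta\in(0,1]$ \emph{margins} of the model if, among queries with $|\U|\le k$,
\begin{itemize}
\item every open query has $\Delta\ge\gamma$, and
\item every blocked query has a box $R$ with $P(\U\in R)\ge\eta$ and $D(P(\,\cdot\mid\U\in R))\le\gamma/4$.
\end{itemize}
By Theorem~\ref{thm:test}, every model satisfying Conditions~\ref{cond:graph}--\ref{cond:ties} has margins.

Let $\widehat P$ be the empirical law of $m$ independent samples. The \emph{empirical oracle} answers ``independent'' exactly when some box satisfies $\widehat P(\U\in R)\ge\eta/2$ and $D(\widehat P(\,\cdot\mid\U\in R))\le\gamma/2$.

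\subsection{Sample Complexity}
\begin{theorem}\label{thm:sample}
Let a model satisfy Conditions~\ref{cond:graph}--\ref{cond:ties} with margins $\gamma,\eta$. There is a universal constant $C_0$ such that, if
\[
m\ \ge\ C_0\,\frac{k\log n+\log(1/\alpha)}{\gamma^2\eta^2},
\]
the algorithm with the empirical oracle returns $\G$ with probability at least $1-\alpha$. Its running time is polynomial in $n$ and $m^k$.
\end{theorem}

\begin{corollary}\label{cor:tanh}
Fix $d$, $L$ and $K$. Let $\G$ satisfy Condition~\ref{cond:graph} and have no directed path longer than $L$. Suppose that $v=\tanh(\beta_v^\top\Pa(v)+b_v+\sigma_v\varepsilon_v)$ for all $v$, with standard Gaussian noise, $|b_v|\le K$, and $\sigma_v$ and all $|\beta_{vp}|$ in $[1/K,K]$. Then $\G$ is recovered with probability at least $1-\alpha$ in polynomial time from $O(\log(n/\alpha))$ samples. The constants depend only on $d$, $L$ and $K$.
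\end{corollary}

\section{Conclusion}
Tail events carry information about latent structure that separator sizes do not. For monotone light-tailed models without ties, they identify hierarchies with one pure child per latent variable, without layers and with measured causes. They also yield a polynomial-time algorithm with a sample guarantee.

The theory does not cover non-monotone mechanisms or heavy tails. The estimator takes the margins as input, and $\eta$ can be very small in deep or noisy models. We have not bounded its dependence on depth, and we report no experiments. Finding the best possible dependence on depth is a natural next problem.

\appendix
\section{Proofs}\label{app:proofs}
We use three facts about graphs satisfying Condition~\ref{cond:graph}(ii).
\begin{enumerate}
\item[(F1)] If $y$ is a proxy of $v$, then $\An(y)$ consists of $\An(v)$ and the pure path from $v$ to $y$. This holds because every later vertex on that path has one parent.
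\item[(F2)] Each $\Pa(v)$ is an antichain. A path from one parent to another would begin with a sibling of $v$ that is an ancestor of $v$.
\item[(F3)] If $v,v'$ are distinct children of $p$ and $e$ is a proxy of $v'$, then $p\in N(e)$ and $v\notin\An(e)$. Indeed, by (F1) every vertex of $\An(e)$ is an ancestor or a descendant of $v'$.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:examples}}
\begin{proof}
Parts (i) and (ii) of Condition~\ref{cond:mono} are immediate for both types. Part (iii) is vacuous for parentless variables.

For type (a), put $u_v^s(w)=\max_{\varepsilon\in E}s f_v(w,\varepsilon)$. This function is continuous. It has the required strict monotonicity because the maximum is attained. Take $t_0=c$ in Definition~\ref{def:score}. Then $P(sv>c\mid w)=0$ if $u_v^s(w)\le c$, and $P(sv>c\mid w')>0$ if $u_v^s(w')>c$.

For type (b), put $u_v^s=sg$. By symmetry it is enough to treat $s=1$. Choose $\tau_0$ so that $P(\varepsilon_v>\tau-c)\le\eta P(\varepsilon_v>\tau-c')$ for all $\tau\ge\tau_0$, and take $t_0=\varphi(\tau_0)$. The required inequality follows for $t=\varphi(\tau)$, and both sides vanish for $t\ge\sup\varphi$. Positivity holds because the noise has full support.

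Suppose that all variables with parents are of type (b). By (F2), the parents of $v$ are independent given their proper ancestors. Their conditional supports do not depend on the values of those ancestors. Hence the support of $\Pa(v)$ is a product of compact sets. On such a set, a function strictly monotone in each coordinate has a unique maximizer.

Finally, the support $S$ of $\Pa(v)$ does not depend on the weights $\beta$ of $v$. The function $\beta\mapsto\max_{w\in S}\beta^\top w$ is convex and finite, so it is differentiable almost everywhere. Every maximizer $w$ is a subgradient. The maximizer is therefore unique wherever the function is differentiable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}
All laws below live on the compact set $\prod_vI_v$, and convergence is weak convergence. The set of these laws is compact. The functional $D$ is continuous, because its integrand is bounded, vanishes outside $I_x\times I_e$, and converges almost everywhere along a convergent sequence of laws. By right-continuity, $D(Q)=0$ exactly when $x$ and $e$ are independent under $Q$.

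Let $A$ be ancestral. Call a law \emph{$A$-generated} if it arises by drawing the variables in $A$ from an arbitrary law and the others from \eqref{eq:sem} with fresh noise. Such a law is also $A'$-generated for every ancestral $A'\supseteq A$. By Condition~\ref{cond:mono}(i) and dominated convergence, all conditional laws obtained from \eqref{eq:sem} depend continuously on their inputs. Hence the $A$-generated laws form a compact set.

Let $\QQ(\U)$ be the closure of the set of laws $P(\,\cdot\mid\U\in R)$, where $R$ is a box of positive probability. The event $\U\in R$ involves only the noise of $\An(\U)$. So every member of $\QQ(\U)$ is $\An(\U)$-generated, and
\begin{equation}\label{eq:min}
\Delta(x,e\mid\U)=\min_{Q\in\QQ(\U)}D(Q).
\end{equation}

We need two properties of tail scores.

\begin{lemma}\label{lem:laplace}
Let $u$ be a tail score of $y$ given $w$. Let $Q$ be a law under which $y$ has this conditional law and $w$ has law $\mu$. Put $c^*=\max_{\supp\mu}u$.
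\begin{enumerate}
\item[(a)] There are thresholds $t_j$ with $Q(y>t_j)>0$ and $Q(y=t_j)=0$ such that, under every limit point of $Q(\,\cdot\mid y>t_j)$, almost surely $w\in\supp\mu$ and $u(w)=c^*$.
\item[(b)] If $\max_{\supp\mu'}u<c^*$, then $\mu$ and $\mu'$ induce different laws of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $c<c^*$ and $\eta\in(0,1)$. We claim that there is $t$ with $Q(y>t)>0$, $Q(y=t)=0$ and
\begin{equation}\label{eq:dom}
P(y>t\mid w)\le\eta\,Q(y>t)\qquad\text{whenever }u(w)\le c .
\end{equation}
If no $w$ has $u(w)\le c$, take $t$ below the range of $y$. Otherwise pick $c'\in(c,c^*)$, so that $\kappa=\mu(u\ge c')>0$. Apply Definition~\ref{def:score} with $\eta\kappa$ in place of $\eta$, and integrate over $w'\in\{u\ge c'\}$ with respect to $\mu$. This gives $Q(y>t_0)>0$ and \eqref{eq:dom} for all $t\ge t_0$. A non-atom $t$ slightly above $t_0$ proves the claim.

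By \eqref{eq:dom}, $Q(u(w)\le c\mid y>t)\le\eta$. Letting $c\uparrow c^*$ and $\eta\downarrow0$ gives (a), since $\supp\mu$ is closed and $u$ is continuous. For (b), take $c=\max_{\supp\mu'}u$ and integrate \eqref{eq:dom} with respect to $\mu'$.
\end{proof}

\begin{lemma}\label{lem:compose}
If $y$ is a proxy of $v$ and $s=\pm1$, then $u_v^s$ is a tail score of $y$ or of $-y$, given $\Pa(v)$.
\end{lemma}

\begin{proof}
Write $u=u_v^s$ and $w=\Pa(v)$, and argue by induction along the pure path. Suppose that $u$ is a tail score of $a$, where $a$ is a variable on the path or its negative. Let $b$ be the next variable, with its sign chosen so that $b$ is non-decreasing in $a$. By Condition~\ref{cond:mono}, $G_t(\tau)=P(b>t\mid a=\tau)$ is non-decreasing in $\tau$, and $b$ has a strictly increasing tail score given $a$.

Fix $c<c'$ and $\eta\in(0,1)$. We may assume that $\{u\le c\}$ and $\{u\ge c'\}$ are non-empty. Let $w$ and $w'$ range over these two sets. Take $t_0$ from Definition~\ref{def:score} for $a$.

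The relatively open sets $\{w':P(a>t_0+1/j\mid w')>1/j\}$ increase with $j$ and cover the compact set $\{u\ge c'\}$. Hence there are $\tau>t_0$ and $\kappa\in(0,1]$ with $P(a>\tau\mid w')\ge\kappa$ for all $w'$. Since also $P(a>t_0\mid w)<1$, both $t_0$ and $\tau$ lie in the interval where $a$ takes values.

The tail score of $b$ given $a$ now provides $t_1$ with $G_{t_1}(\tau)>0$ and $G_t(t_0)\le\eta\kappa\,G_t(\tau)$ for all $t\ge t_1$. By monotonicity, $P(b>t\mid w')\ge\kappa G_t(\tau)$, which is positive at $t=t_1$. For $t\ge t_1$,
\begin{align*}
P(b>t\mid w)
&\le G_t(t_0)+\mathbb E\big[G_t(a)\mathbf 1\{a>t_0\}\mid w\big]\\
&\le\eta\kappa\,G_t(\tau)+\eta\,\mathbb E\big[G_t(a)\mathbf 1\{a>t_0\}\mid w'\big]
\ \le\ 2\eta\,P(b>t\mid w').
\end{align*}
The second inequality integrates the tail inequality for $a$ over the superlevel sets of $G_t(a)\mathbf 1\{a>t_0\}$. These sets are upper rays contained in $(t_0,\infty)$, and the inequality passes from open to closed rays by taking limits. As $\eta$ is arbitrary, $u$ is a tail score of $b$.
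\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
\textbf{Open queries.} Let $p$ be the last vertex of $(N(x)\cap N(e))\setminus\An(\U)$ in a topological order. Let $v$ and $v'$ be children of $p$ with proxies $x$ and $e$ respectively. The pure paths from $v$ to $x$ and from $v'$ to $e$ are disjoint. Indeed, a common vertex could be neither of the distinct leaves $x$ and $e$, so it would be a later member of the same set.

Let $A$ consist of all vertices other than $p$ and its descendants. This set is ancestral and contains $\U$. By \eqref{eq:min}, it suffices to show that $x$ and $e$ are dependent under every $A$-generated law $Q$.

Let $w$ be the vector of variables in $A\cup\{p\}$. Let $\mu$ be its law under $Q$, and put $\Sigma=\supp\mu$. By (F2), $w$ contains all parents of $v$ and $v'$. Given $w$, the variables $x$ and $e$ are therefore functions of disjoint sets of fresh noise terms, and so they are conditionally independent.

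By Condition~\ref{cond:mono}(iii) and Lemma~\ref{lem:compose}, after changing the signs of $x$ and $e$ if necessary, they have tail scores $u$ and $u'$ given $w$ such that $u$ is strictly increasing in $p$ and $u'$ is strictly decreasing in $p$.

Suppose that $x$ and $e$ are independent under $Q$. Take the thresholds of Lemma~\ref{lem:laplace}(a) for $x$. Let $\mu_j$ be the law of $w$ given $x>t_j$, and let $\mu'$ be a limit point. Then $\supp\mu'$ consists of maximizers of $u$ on $\Sigma$.

By conditional independence, the law of $e$ induced by $\mu_j$ is its law given $x>t_j$. By the assumed independence, this is the law induced by $\mu$. By continuity, $\mu'$ induces the same law. Lemma~\ref{lem:laplace}(b) then gives $\max_{\supp\mu'}u'=\max_\Sigma u'$. Hence some $w^*\in\Sigma$ maximizes both $u$ and $u'$ on $\Sigma$.

The point $w^*_A$ lies in the support of the variables in $A$, and the conditional law of $p$ depends continuously on those variables. So $\Sigma$ contains $(w_A^*,b)$ for every $b$ in the support of $p$ given $w_A^*$. By Condition~\ref{cond:mono}(ii), some such $b$ differs from $w_p^*$. If $b>w_p^*$, this point has a larger value of $u$ than $w^*$. If $b<w_p^*$, it has a larger value of $u'$. Both cases are contradictions.

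\textbf{Blocked queries.} Let $v$ be as in Definition~\ref{def:query}. It suffices to find $Q\in\QQ(\U)$ under which $\Pa(v)$ is constant. Such a $Q$ is $A$-generated for $A=\An(\U\cup\{e\}\cup\Pa(v))$, and $A$ contains neither $v$ nor any of its descendants. Thus $x$ is a function of constants and fresh noise. It is independent of $e$, and \eqref{eq:min} gives $\Delta=0$.

In case (a), $y$ is a proxy of some child $v'$ of $p$. One of $u_{v'}^\pm$ has a unique maximizer on the support of $\Pa(v')$. This is Condition~\ref{cond:ties} if $v'$ has several parents, and follows from strict monotonicity otherwise. Lemmas~\ref{lem:compose} and \ref{lem:laplace}(a), applied to $P$, give a member of $\QQ(\{y\})$ under which $\Pa(v')$, and hence $p$, is constant.

In case (b), we make the parents constant one at a time, starting from $P\in\QQ(\emptyset)$. Suppose that $Q\in\QQ(\U')$ makes some of them constant, where $\U'\subseteq\U$ consists of their proxies. Let $p$ be another parent and $y\in\U$ its proxy. Let $v'$ be the child of $p$ on the pure path to $y$.

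We have $v'\notin\An(\U'\cup\{p\})$. Otherwise, by (F1), $p$ would be an ancestor or a descendant of an earlier parent, contrary to (F2). So under $Q$ the law of $y$ given $p$ is the one generated by \eqref{eq:sem}. By Lemma~\ref{lem:compose}, $sy$ has a strictly monotone tail score given $p$, for some sign $s$.

By Lemma~\ref{lem:laplace}(a), $p$ is constant under any limit point of the laws $Q(\,\cdot\mid sy>t_j)$. The earlier parents remain constant. It remains to check that these laws lie in the closed set $\QQ(\U'\cup\{y\})$. Write $Q=\lim_iP(\,\cdot\mid\U'\in R_i)$. Since $Q(sy>t_j)>0$ and $Q(sy=t_j)=0$,
\[
Q(\,\cdot\mid sy>t_j)=\lim_i P(\,\cdot\mid\U'\in R_i,\ sy>t_j).
\]
The events on the right are boxes, which completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduce}}
\begin{proof}
Put $\HH=\G/C$. The suppressed vertices are parents of members of $C$, so no two are adjacent. The remaining child of each is pure. For $v\in\HH$, let $\hat v$ be its suppressed parent if it has one, and let $\hat v=v$ otherwise. The map $v\mapsto\hat v$ is injective, and
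\begin{equation}\label{eq:hat}
\Pa_\HH(v)=\Pa_\G(\hat v).
\end{equation}
This gives the bound on the in-degree.

A surviving latent variable keeps at least two children after $C$ is deleted, including a pure one. Suppression replaces a child $\hat v$ by $v$ and preserves purity. So Condition~\ref{cond:graph}(i) holds. If $v,v'$ are siblings in $\HH$, then $\hat v,\hat v'$ are siblings in $\G$. A directed path from $v$ to $v'$ in $\HH$ would give one from $\hat v$ to $\hat v'$ in $\G$. So (ii) holds as well.

Ancestry among vertices of $\HH$ is the same in both graphs. Every directed path from $\hat v$ to a vertex of $\HH$ passes through $v$. A proxy of $v$ in $\HH$ is a proxy of both $v$ and $\hat v$ in $\G$, so \eqref{eq:hat} gives $N_\HH(x)\subseteq N_\G(x)$. Therefore a query open in $\HH$ is open in $\G$, and a query blocked in $\HH$ through $v$ is blocked in $\G$ through $\hat v$.
\end{proof}

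\subsection{Proof of Lemma~\ref{lem:order}}
\begin{proof}
(i) Suppose that $p\in\Pa(a)\setminus\An(y)$, and let $e$ be a proxy of another child of $p$. Then $e\ne y$, and $e\ne a$ by (F3). The query $(a,e,\{y\})$ is open, so $a\not\preceq y$.

(ii) Every query $(a,e,\{y\})$ is blocked, by case (a) with $v=a$.

(iii) Suppose that $\Pa(c)=\{p\}$, and let $e$ be a proxy of another child of $p$. By (F3) and (ii), $c\preceq e$. This arc leaves $B$, a contradiction.

(iv) By (i), $a\preceq y$ implies $\An(\Pa(a))\subseteq\An(\Pa(y))$. These sets are therefore equal for all members of $B$. By (F2), $\Pa(a)$ consists of the vertices of $\An(\Pa(a))$ with no proper descendant in that set. So the members of $B$ have the same parents.

Suppose that they have a single parent $z$. Let $v$ be any child of $z$ and $e$ a proxy of $v$. Choose $a\in B\setminus\{v\}$. By (F3) and (ii), $a\preceq e$, so $e\in B$ and $e$ is a child of $z$. Condition~\ref{cond:graph}(ii) forces $v=e\in B$.
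\end{proof}

\subsection{Proof of Lemma~\ref{lem:group}}
\begin{proof}
Lemma~\ref{lem:order}(iv) leaves two cases. In each, (F2) and Condition~\ref{cond:graph}(i) show that Theorem~\ref{thm:reduce} applies to $B\setminus\{a\}$. If $|\Pa_\HH(a)|\ne1$, then $a$ is a proxy only of itself in $\HH$, so $(a,b,\U)$ is a query.

Suppose first that the members of $B$ are not pure children. Each of their parents keeps $a$ and a pure child, so nothing is suppressed. Then $\Pa_\HH(a)=\Pa_\G(a)$ does not have size one, and $(a,b,\U)$ is blocked by case (b) with $v=a$. The first rule applies and returns $\G$.

Suppose instead that $B$ consists of pure children of $z$ and contains all its children. Then $z$ is suppressed and $\Pa_\HH(a)=\Pa_\G(z)$. If this set does not have size one, then $\U$ is disjoint from $B$. So $z\in(N(a)\cap N(b))\setminus\An(\U)$ and the query is open. Whatever the size, the second rule applies and returns $\G$.
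\end{proof}

\subsection{Proof of Lemma~\ref{lem:single}}
\begin{proof}
By Lemma~\ref{lem:order}(iii), $c$ is not a pure child, so Theorem~\ref{thm:reduce} applies. Use the notation $\hat v$ from its proof, and identify each suppressed vertex $\hat v$ with $v^\circ$. Every suppressed vertex is a parent of $c$. Suppressing the other vertices $v^\circ$ of $\HH^\circ$ gives $\G$ with $c$ deleted. Thus $\Pi=\Pa_\G(c)$ is an antichain of $\HH^\circ$, and we only need to find it. We show that the set $M$ of marked vertices satisfies
\begin{equation}\label{eq:sandwich}
\Pi\subseteq M\subseteq\An_{\HH^\circ}(\Pi).
\end{equation}

\textbf{Rule 1.} Let $v_1$ be the chosen pure child of $v$ and $v_2$ the other child. In $\G$, the vertices $\hat v_1$ and $\hat v_2$ are distinct children of $v$ with proxies $x$ and $e$, and $\hat v_1$ is pure.

If $v\in\Pi$, then $v\in N(c)$, and $\hat v_1\notin\An_\G(\{c,e\})$ by (F3). The query is blocked by case (a), so $v$ is marked. If $v\notin\An_\G(c)$, the query is open, so $v$ is not marked.

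\textbf{Rule 2.} We first note that $v\notin\An_\HH(\U)$. If $v$ has one parent, this is (F3). Otherwise, by (F1), $\An_\HH(\U)$ consists of $\An_\HH(\Pa_\HH(v))$ and some pure children, and $v$ belongs to neither group. It follows that $x\notin\U$ and $\hat v\notin\An_\G(\U)$.

If $v^\circ\in\Pi$, then $v^\circ=\hat v$ lies in $N_\G(x)\cap N_\G(c)$. The query is open, so $v^\circ$ is marked. If $\hat v\notin\An_\G(c)$, then by \eqref{eq:hat} the query is blocked through $\hat v$, so $v^\circ$ is not marked. A marked $v^\circ$ therefore has $\hat v\in\An_\G(c)$, and so $v^\circ\in\An_{\HH^\circ}(\Pi)$.

This proves \eqref{eq:sandwich}. Since $\Pi$ is an antichain, it consists exactly of the vertices of $M$ with no proper descendant in $M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\textbf{Part (b).} Attaching copies at most doubles $n$, so we may assume that measured variables have no children. We use induction on $n$. If $n\le1$ there is no latent variable, because by (F3) two children of a latent variable have distinct proxies.

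For $n\ge2$, compute $\preceq$ and choose $B$. Remove $B$ if it is a singleton, and remove all but one of its members otherwise. By Theorem~\ref{thm:reduce}, the reduced graph satisfies Condition~\ref{cond:graph} and the oracle is valid for it. The recursive call therefore returns that graph. Lemma~\ref{lem:group} or Lemma~\ref{lem:single} then returns $\G$.

Across all calls, computing $\preceq$ uses at most $n^3$ distinct queries, each with $|\U|=1$. There are fewer than $n$ reductions. Each suppresses at most $n$ vertices, since by (F1) and (F2) distinct parents of a vertex have distinct proxies. Every graph in the recursion thus has at most $n^2$ vertices. Each reconstruction uses at most $2n^2$ queries, all with $|\U|\le d$. The remaining operations take polynomial time.

\textbf{Part (a).} By Theorem~\ref{thm:test}, checking whether $\Delta=0$ is a valid oracle for each model. The two oracles agree on all queries with $|\U|\le d$. If the algorithm makes its choices by a fixed rule, the two runs coincide and return the same graph.

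\textbf{Part (c).} A measured variable $a$ is parentless exactly when $a\perp e\mid\emptyset$ for all $e\ne a$. Indeed, all these queries are blocked if $a$ is parentless. Otherwise the query is open when $e$ is a proxy of a sibling of $a$. Record and remove the parentless measured variables.

In a layered graph, Lemma~\ref{lem:order}(i) says that $a\preceq y$ implies $\Pa(a)\subseteq\Pa(y)$. Combined with Lemma~\ref{lem:order}(ii), this shows that a measured pure child $a$ of $p$ satisfies $a\preceq y$ exactly when $y$ is another child of $p$.

Moreover, $a$ is a pure child exactly when $y\preceq a$ implies $a\preceq y$ for all $y$. If $a$ is pure, any $y\preceq a$ has the same single parent, so $a\preceq y$. If $a$ has several parents, a pure child $y$ of one of them satisfies $y\preceq a$ and $a\not\preceq y$.

The relation $\preceq$ thus identifies the measured pure children, groups them by parent, and lists all children of each parent. This determines layer $1$ and its edges. Keep one pure child of each vertex in layer $1$, and let $C$ consist of the other measured variables. Then $\G/C$ is the graph on layers $1,2,\dots$, with each vertex of layer $1$ renamed after its retained child.

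By Theorem~\ref{thm:reduce} we may repeat the procedure. Each round reduces the number of measured variables, and every query has $|\U|\le1$. The statement about sets of three variables follows as in part (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}
\begin{proof}
We use the following uniform deviation bound \citep[Chapters 2--4]{devroye2001}. For a class of sets of VC dimension $V$, with probability at least $1-\delta$, the difference $|\widehat P-P|$ is at most $C_1\sqrt{(V+\log(1/\delta))/m}$ on the whole class, where $C_1$ is universal. Boxes in $\mathbb R^j$ have VC dimension $2j$.

Take a union bound over the at most $n^{k+2}$ non-empty sets of at most $k+2$ measured variables. For large enough $C_0$, with probability at least $1-\alpha$, we have $|\widehat P-P|\le\epsilon:=\gamma\eta/100$ on all boxes in these variables.

On this event, suppose that $\widehat P(\U\in R)\ge\eta/2$. Then $P(\U\in R)>0$. Each of the three conditional probabilities in $D$ is estimated within $2\epsilon/\widehat P(\U\in R)\le4\epsilon/\eta$. The integrand vanishes outside $[0,1]^2$, so $D$ is estimated within $12\epsilon/\eta<\gamma/4$.

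For an open query, every such box has an empirical value above $3\gamma/4$. For a blocked query, the box from the definition of margins has empirical mass at least $\eta/2$ and an empirical value below $\gamma/2$. The empirical oracle is therefore valid on all queries with $|\U|\le k$, and Theorem~\ref{thm:main} applies.

Boxes in $k$ variables select at most $(m+1)^{2k}$ subsets of the sample. For each subset, $D$ is a sum over $O(m^2)$ cells. This gives the running time.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tanh}}
\begin{proof}
Conditions~\ref{cond:mono} and \ref{cond:ties} hold by Proposition~\ref{prop:examples}. It suffices to find margins that depend only on $d$, $L$ and $K$. A query with $|\U|\le d$ involves only the submodel on $\An(\U\cup\{x,e\})$, whose size is bounded in terms of $d$ and $L$. Up to renaming there are finitely many such subgraphs and queries. For each of them, the parameter vector $\theta$ ranges over a compact set.

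For an open query, the proof of Theorem~\ref{thm:test} shows that $D>0$ under every $A$-generated law. This value is jointly continuous in $\theta$ and in the law of the variables in $A$. By compactness it has a positive minimum. Let $\gamma$ be the smallest of these minima and $1$.

For a blocked query and a given $\theta$, choose a box of positive probability with $D<\gamma/4$. The measured variables have no atoms, so the boundary of the box has probability zero. On a neighbourhood of $\theta$, the box keeps at least half its probability and still satisfies $D<\gamma/4$. A finite subcover gives $\eta>0$.
\end{proof}

\section{Discussion on the Conditions}\label{app:discussion}
Let $p,t,q$ be latent variables with two measured pure children each. Complete the graph in three ways:
\[
\G_1:\ z\to p,t,q;\qquad
\G_2:\ z_0\to z,z',\ \ z\to p,t,\ \ z'\to t,q;\qquad
\G_3:\ z\to p,q,\ \ p\to t\leftarrow q .
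\]
All three graphs satisfy Condition~\ref{cond:graph}. The graph $\G_1$ also satisfies both structural conditions of \citet{prashant2025}. Of these, $\G_2$ violates only the requirement of two pure children, and $\G_3$ violates only layering.

\begin{proposition}\label{prop:sharp}
(a) The graphs $\G_1,\G_2,\G_3$ have the same separator function $r$. (b) There are linear Gaussian models on $\G_1$ and $\G_2$ with the same measured law. (c) The measured law no longer determines the graph if any one of the following is dropped from Theorem~\ref{thm:main}: the pure child, the second child, Condition~\ref{cond:graph}(ii), or Condition~\ref{cond:ties}.
\end{proposition}

\begin{proof}
(a) Take two disjoint measured sets, and let $S,T\subseteq\{p,t,q\}$ be their sets of parents. Each of $S$ and $T$ is a d-separator, so $r\le\min(|S|,|T|)$.

Every vertex of $S\cap T$ lies on its own collider-free path of length two between the measured sets. This gives equality if one of $S,T$ contains the other. Otherwise $\min(|S|,|T|)=|S\cap T|+1$. In each graph, any two of $p,t,q$ are joined by a collider-free path that avoids the third. Joining a vertex of $S\setminus T$ to one of $T\setminus S$ therefore gives one more path, which shares no latent vertex with the others. A separator must meet all these paths. Hence $r=\min(|S|,|T|)$ in all three graphs.

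(b) In $\G_2$, take standard Gaussian noise, weight $1/3$ on the two edges into $t$, and weight $1$ on all other edges. Then $p,t,q$ have variances $3,\,5/3,\,3$ and pairwise covariances $1$. The same law arises in $\G_1$ with unit weights, a standard Gaussian $z$, and noise variances $2,\,2/3,\,2$. Use the same measurement equations in both models.

(c) Let all noise terms be uniform on $[-1,1]$. All mechanisms below are linear, so Condition~\ref{cond:mono} holds by Proposition~\ref{prop:examples}.

\emph{No pure child.} Take $\G_1$ with unit weights. Each measured variable is the sum of $z$, the noise of its parent, and its own noise. The same law arises when $z$ and the noise terms of $p,t,q$ are four parentless latent variables and each measured variable has two parents. All the other conditions hold.

\emph{No second child.} The law of $x=\xi_0+\xi_1$ arises both with and without a latent parent $\xi_0$.

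\emph{Paths between siblings.} Put $z=\xi_0$, $p=\xi_0+\xi_1$ and $q=2\xi_0+\xi_1$. Measure $x_1=z+\varepsilon_1$, $x_2=p+\varepsilon_2$ and $x_3=q+\varepsilon_3$. One model has latent variables $z\to p$ and $x_3=p+z+\varepsilon_3$. Another has latent variables $z\to q$ and $x_2=q-z+\varepsilon_2$. Both satisfy Condition~\ref{cond:graph}(i). Both satisfy Condition~\ref{cond:ties}, with the maximum at $\xi_0=\xi_1=1$. They give $x_3$ different numbers of parents.

\emph{Ties.} Put $p=\xi_0+\xi_1$, $t=\xi_0+\xi_2$ and $q=\xi_1-\xi_2$. Measure $x_1=p+\varepsilon_1$, $x_2=t+\varepsilon_2$ and $x_3=q+\varepsilon_3$. One model has latent variables $p\leftarrow\xi_0\to t$ and $x_3=p-t+\varepsilon_3$. Another has latent variables $p\leftarrow\xi_1\to q$ and $x_2=p-q+\varepsilon_2$. Both satisfy Condition~\ref{cond:graph}, and they give $x_3$ different numbers of parents.
\end{proof}

\end{document}
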